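# NEARLY MINIMAX DETERMINISTIC GLOBAL SEARCH WITH LIPSCHITZIAN GRADIENTS TAKES Θ(log N) SEQUENTIAL STAGES

Claude

*Autonomous unpublished manuscript*

We study deterministic methods that minimize a function with a Lipschitzian gradient over an $N$-dimensional interval, using exact values of the function and its gradient. Methods are compared by their worst-case numbers of trials as the admissible error tends to zero. For Lipschitzian functions, a passive grid is known to be as good as any sequential method. We prove that for Lipschitzian gradients this fails by a factor exponential in $N$, and that no fixed number of stages of parallel trials removes the loss. The best passive method loses the factor $(4/3)^{N/2}$, up to a factor $O(\log N)$. The best $k$-stage method loses $\exp(Ne^{-\Theta(k)})$, up to factors polynomial in $N$. Hence $\Theta(\log N)$ stages are necessary and sufficient to come within a polynomial factor of the sequential optimum. This number of stages is attained by a locally tuned method that needs neither a Lipschitz constant nor a reliability parameter.

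## 1. INTRODUCTION

Let $D\subset\mathbb R^N$ be a closed bounded hyperinterval of volume $|D|>0$. We want to find $\hat x\in D$ such that

$$f(\hat x)-f^*\le\varepsilon,\qquad f^*=\min\{f(x):x\in D\}.\tag{1.1}$$

The objective function belongs to the class $F_L$ defined, in the Euclidean norm, by

$$\|\nabla f(x)-\nabla f(x')\|\le L\|x-x'\|,\qquad x,x'\in D.\tag{1.2}$$

A *trial* is an exact evaluation of $f$ and $\nabla f$ at a point of $D$. Several methods for this problem choose each trial from the results of the previous ones. They include the covering method [2], which uses a given $L$, and Sergeyev's diagonal method [1], which estimates local Lipschitz constants (see also [3]). We ask whether such a sequential choice improves the guaranteed result, and how much of it is needed.

A *$k$-stage method* executes its trials in $k$ batches. Each batch is a deterministic function of the earlier results, and so is the answer $\hat x$, which need not be a trial point. A one-stage method is called *passive*. Let $n_k=n_k(\varepsilon)$ be the least positive integer $n$ such that some $k$-stage method solves (1.1) for every $f\in F_L$ with at most $n$ trials in total. The sequential optimum is $n_\infty=\min_k n_k$.

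Earlier results suggest that $k$ does not matter. Sukharev [4] proved that the best passive and sequential guarantees coincide for Lipschitzian functions. On convex symmetric classes, such as $F_L$, the two errors agree up to a constant factor [5, 6]; see [7, 8] for recent work on adaption and randomization. The order $(L/\varepsilon)^{N/2}$ of the number of trials is also known [9, 10], and a grid attains it. However, a constant factor in the error is an exponential factor in the number of trials, so these results leave such factors undetermined. Lower bounds on the number of stages are known for convex minimization [11], local search [12], stationary points [13] and noisy strongly convex problems [14]. They concern other problems and do not apply to (1.1), (1.2).

We prove that, for all sufficiently small $\varepsilon$,

$$cN^{-2}\exp\left(\tfrac12N\,10^{-8(k+1)}\right)\le\frac{n_k}{n_\infty}\le2\ell\exp\left(N4^{-k}\right),\qquad \ell=\lceil\log_4(N+1)\rceil,\tag{1.3}$$

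where $c>0$ is an absolute constant. For $k=1$ we find the exact asymptotics of $n_k$. The main difficulty is the lower bound in (1.3). At each stage a method can cover the whole of $D$ exponentially many times by balls of the critical radius $2\sqrt{\varepsilon/L}$, so a minimizer cannot be hidden in an unexplored part of the domain.

We write $B(z,\rho)$ for a closed ball and $\omega_N$ for the volume of the unit ball. Let $M(\rho)$ be the least number of balls of radius $\rho$ covering $D$. By projection, their centers can be taken in $D$. It is known [15] that

$$M(\rho)=(1+o(1))\,\vartheta_N\frac{|D|}{\omega_N\rho^N},\qquad\rho\to0,\tag{1.4}$$

where $\vartheta_N\ge1$ is the least density of a covering of $\mathbb R^N$ by equal balls. Rogers [16] proved that $\vartheta_N\le N\ln N+N\ln\ln N+5N$ for $N\ge3$.

Sect. 2 describes what one trial tells about a minimizer. Sect. 3 introduces a scheme for answering trials without revealing the minimum. Sect. 4 estimates the volume in which the minimum can remain hidden. Sect. 5 gives two algorithms, Sect. 6 proves the main results, and Sect. 7 concludes.

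## 2. CHARACTERISTICS OF TRIAL POINTS

If $\nabla f$ is $\lambda$-Lipschitzian on the segment $[x,w]$, then

$$|f(w)-f(x)-\langle\nabla f(x),w-x\rangle|\le\tfrac12\lambda\|w-x\|^2.\tag{2.1}$$

In [1, Sect. 4] the lower parabola based on one point is compared with the upper parabola based on another, along the segment joining them. Making this comparison off the segment gives a special case of Wells' two-point condition [17, 18].

**Lemma 1.** *Let $\nabla f(z)=0$, and let $\nabla f$ be $\lambda$-Lipschitzian on $B(z,\rho)\subset D$, $\lambda>0$. For $x\in B(z,\rho)$ and $g=\nabla f(x)$,*

$$4(f(x)-f(z))\le\lambda\|x-z\|^2+2\langle g,x-z\rangle-\|g\|^2/\lambda.\tag{2.2}$$

**Proof.** Since $\|g\|\le\lambda\|x-z\|$, the point $w=(x+z)/2+g/(2\lambda)$ lies in the ball. By (2.1),

$$f(x)+\langle g,w-x\rangle-\tfrac12\lambda\|w-x\|^2\le f(w)\le f(z)+\tfrac12\lambda\|w-z\|^2 .$$

Substituting $w$ gives (2.2). ∎

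We assign to a trial point the *characteristic*

$$R(x)=f(x)-\|g\|^2/(2L).$$

By (2.1), $f(x-g/L)\le R(x)$ whenever $x-g/L\in D$. For $\lambda=L$, inequality (2.2) is equivalent to

$$\|x-3g/L-z\|^2\le4\|x-z\|^2-12(R(x)-f(z))/L.\tag{2.3}$$

Our upper bounds come from these inequalities. The next lemma gives the first two lower bounds.

**Lemma 2.** *For every $\varepsilon>0$,*

$$n_\infty\ge M\left(2\sqrt{\varepsilon/L}\right)-1,\qquad n_1\ge M\left(\sqrt{3\varepsilon/L}\right)-7^N.\tag{2.4}$$

**Proof.** For $s>0$ define a deep well and a shallow well centered at $z$:

$$\psi_z(x)=-L\int_{\|x-z\|}^\infty\min\{t,(s-t)_+\}\,dt,\qquad\chi_z(x)=-L\int_{\|x-z\|}^\infty\min\{(t-s/2)_+,(s-t)_+\}\,dt.$$

The integrands are 1-Lipschitzian and vanish at zero, so both functions belong to $F_L$. Both vanish outside $B(z,s)$, and they coincide outside $B(z,3s/4)$. Their minima are $-Ls^2/4$ and $-Ls^2/16$.

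The first bound is the usual hidden-well argument. Run a method on $f=0$. Suppose some $z\in D$ is farther than $2\sqrt{\varepsilon/L}$ from all trial points and from $\hat x$. Then the method fails on $\psi_z$ with $s$ slightly greater than $2\sqrt{\varepsilon/L}$.

For the second bound put $\rho_0=\sqrt{3\varepsilon/L}$. Suppose $z_1,z_2\in D$ are farther than $\rho_0$ from all trial points of a passive method, and $\|z_1-z_2\|>3\rho_0$. Take $\rho$ slightly greater than $\rho_0$ and $s=4\rho/3$. The balls $B(z_i,s)$ are disjoint. The functions $\psi_{z_1}+\chi_{z_2}$ and $\chi_{z_1}+\psi_{z_2}$ therefore belong to $F_L$, and they give the same trial results. The common answer lies outside one of the two balls. On one of the functions its error is at least

$$Ls^2/4-Ls^2/16=L\rho^2/3>\varepsilon.$$

So, for a correct method, the points not covered by the $\rho_0$-balls around the trial points lie in one ball of radius $3\rho_0$. Such a ball can be covered by $7^N$ balls of radius $\rho_0$. ∎

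## 3. RESISTING SCHEME

In this section and the next we take $L=1$ and $\varepsilon=1/4$; the general case follows by scaling. We construct functions that are positive at all trial points but reach the value $-1/4$ elsewhere. We use the regularization of Lasry and Lions [19]; inf-convolution was used to smooth resisting oracles in convex optimization in [20].

Put $\eta=1/25$. The *cap* $(y,r)$ with center $y\in\mathbb R^N$ and size $r>0$ is the function

$$p(a)=(1-6\eta^2)r^2-\tfrac14\|a-y\|^2.$$

For a finite, possibly empty, family $P$ of caps define

$$h_P(a)=\max\Big\{-\tfrac14,\ \max_{p\in P}p(a)\Big\},\qquad f_P(x)=\min_{a\in\mathbb R^N}\Big\{h_P(a)+\tfrac12\|x-a\|^2\Big\}.\tag{3.1}$$

**Lemma 3.** *The minimum in (3.1) is attained at a unique point $a_P(x)$, which is continuous in $x$. The gradient $\nabla f_P(x)=x-a_P(x)$ is 1-Lipschitzian on $\mathbb R^N$.*

**Proof.** The function $\phi(a)=h_P(a)+\|a\|^2/4$ is convex, and

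$$h_P(a)+\tfrac12\|x-a\|^2=\phi(a)+\tfrac14\|a-2x\|^2-\tfrac12\|x\|^2.$$

We use standard properties of proximal maps [21, Chs. 4, 12]. The function $\phi(a)+\|a-v\|^2/4$ has a unique minimizer $\pi(v)$, its minimum has gradient $(v-\pi(v))/2$ in $v$, and $2\pi-I$ is nonexpansive. Thus $a_P(x)=\pi(2x)$ and $\nabla f_P(x)=x-\pi(2x)=-\frac12(2\pi-I)(2x)$. ∎

We say that $P$ *holds* $x$ if $\|a_P(x)-y\|\le r$ for some $(y,r)\in P$. In this case

$$f_P(x)\ge h_P(a_P(x))\ge(3/4-6\eta^2)r^2>r^2/2>0.\tag{3.2}$$

We say that $z$ is *free* for $P$ if $\|z-y\|^2\ge1+4r^2$ for all $(y,r)\in P$. In this case

$$f_P(z)\le h_P(z)=-1/4.\tag{3.3}$$

We now show how to hold a new finite set $X$ of trial points without changing the earlier results. For $\zeta>0$ put

$$\delta(a)=\eta\min\Big\{\zeta,\ \min_{(y,r)\in P}(r+\|a-y\|)\Big\}.\tag{3.4}$$

This function is positive and $\eta$-Lipschitzian. For each $x\in X$ choose a global minimizer $b_x$ of the continuous coercive function

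$$\tilde J_x(a)=\max\{h_P(a),\delta(a)^2\}+\tfrac12\|x-a\|^2,$$

and put $r_x=\delta(b_x)$.

**Lemma 4.** *Let $y_x$, $x\in X$, be any points with $\|y_x-b_x\|\le\eta r_x$. Obtain $P'$ from $P$ by adding the caps $(y_x,r_x)$. Then:*

*(i) every point held by $P$ is held by $P'$, and $f_{P'}=f_P$ in a neighborhood of it;*

*(ii) every point of $X$ is held by $P'$.*

**Proof.** We first show that every new cap $p$ satisfies $p\le\delta^2$. Omit the index $x$ and put $d=\|a-y\|$. Then $\delta(a)\ge r-\eta d-\eta^2r$. Since $2\eta rd\le d^2/4+4\eta^2r^2$,

$$\delta(a)^2\ge2r\delta(a)-r^2\ge(1-2\eta^2)r^2-2\eta rd\ge p(a).$$

Consequently,

$$h_P\le h_{P'}\le\max\{h_P,\delta^2\}.\tag{3.5}$$

(i) Let $x$ be held by means of an old cap $(y,r)$. At the point $a_P(x)$, (3.4) and (3.2) give $\delta^2\le4\eta^2r^2<h_P$. By continuity, $\delta^2<h_P$ also at $a_P(x')$ for all $x'$ near $x$. By (3.5), passing from $P$ to $P'$ leaves the minimized expression in (3.1) unchanged at $a_P(x')$ and decreases it nowhere. Hence $a_{P'}(x')=a_P(x')$ and $f_{P'}(x')=f_P(x')$.

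(ii) Fix $x\in X$, omit the index $x$, and let $p$ be its new cap. Put

$$J(a)=h_{P'}(a)+\tfrac12\|x-a\|^2,\qquad a^*=a_{P'}(x),\qquad T=\|a^*-b\|,\qquad t=\eta r.$$

From (3.5) and $h_{P'}\ge\max\{h_P,p\}$ we obtain $J\le\tilde J\le J+\delta^2-p$.

Suppose $T>t$, and let $a$ be the point of $[b,a^*]$ at distance $t$ from $b$. Then $\delta(a)\le(1+\eta^2)r$ and $\|a-y\|\le2t$. Therefore

$$\delta(a)^2-p(a)\le(9\eta^2+\eta^4)r^2\le10t^2.$$

Since $b$ minimizes $\tilde J$,

$$J(b)\le\tilde J(b)\le\tilde J(a)\le J(a)+10t^2.$$

The function $J-\|\cdot-a^*\|^2/4$ is convex and has the same directional derivatives at $a^*$ as $J$. It is therefore nondecreasing along every ray from $a^*$, which gives

$$J(b)-J(a)\ge\tfrac14\left(T^2-(T-t)^2\right)=\tfrac14t(2T-t).$$

It follows that $T\le21t$, which is also true if $T\le t$. Hence $\|a^*-y\|\le22\eta r<r$. ∎

## 4. ESTIMATES OF THE FREE VOLUME

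Lemma 4 allows us to displace each new center slightly. We show that, if these displacements are coordinated, they open a set of controlled volume even in an exponentially redundant covering.

Put $\Omega=(2\pi e/N)^{N/2}$. Stirling's formula gives

$$\omega_N\le\Omega\le\tfrac94\sqrt N\,\omega_N.\tag{4.1}$$

**Lemma 5.** *Let $A=10^3$, $0<\zeta\le10^{-4}$ and $\alpha=5A\zeta$. Let at most $n$ points $b\in\mathbb R^N$ be given, and let $S$ be a measurable set with $2n\Omega e^{-N\zeta^2}\le|S|<\infty$. There are vectors $u_b$, $\|u_b\|\le1$, such that the set $S'$ of those $z\in S$ which satisfy*

$$\|b-z\|^2+\zeta\langle u_b,b-z\rangle\ge1+A\zeta^2\quad\text{for all the points }b\tag{4.2}$$

*has volume $|S'|\ge\frac14e^{-N\alpha^2/2}|S|$.*

**Proof.** Let $\tau_1,\dots,\tau_N$ be independent and uniform on $[0,2\pi]$. Define

$$(u_b)_i=N^{-1/2}\sin(\sqrt N\,b_i+\tau_i),\qquad q(z)=\prod_{i=1}^N\left(1+\alpha\cos(\sqrt N\,z_i+\tau_i)\right).$$

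Then $\|u_b\|\le1$, and $q>0$ because $\alpha\le1/2$. For every $z$ we have $\mathbf Eq(z)=1$ and $\mathbf Eq(z)^2=(1+\alpha^2/2)^N$.

Fix $b$, and let $V_b$ be the set of $z$ that violate its inequality in (4.2). With $w=b-z$, the indicator of $V_b$ is at most

$$\exp\left(\tfrac N2\left(1+A\zeta^2-\|w\|^2-\zeta\langle u_b,w\rangle\right)\right).$$

Multiply by $q(z)$, substitute $w=\xi/\sqrt N$ and integrate. The integral and the expectation factor over the coordinates, so

$$\mathbf E\int_{V_b}q\le\Omega\,e^{NA\zeta^2/2}\,\kappa^N,\qquad\kappa=\mathbf E\left[(1+\alpha\cos(\varphi-\xi))e^{-s\xi}\right].$$

In $\kappa$, the variable $\varphi$ is uniform on $[0,2\pi]$, $\xi$ is an independent standard normal variable, and $s=\frac12\zeta\sin\varphi$. Integrating in $\xi$ gives

$$\kappa=\mathbf E\left[e^{s^2/2}\left(1+\alpha e^{-1/2}\cos(\varphi+s)\right)\right].$$

From $\cos(\varphi+s)\le\cos\varphi-s\sin\varphi+s^2/2$ we get

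$$\mathbf E\cos(\varphi+s)\le-\zeta/4+\zeta^2/16\le-\zeta/5.$$

Since $s^2\le\zeta^2/4$ and $e^{-1/2}>0.6$, it follows that $\kappa\le\exp(\zeta^2/8-0.6A\zeta^2)$. Hence $\mathbf E\int_{V_b}q\le\Omega e^{-N\zeta^2}$. Summing over $b$, we obtain

$$\mathbf E\int_{S'}q\ge|S|-n\Omega e^{-N\zeta^2}\ge|S|/2.$$

The Cauchy–Schwarz inequality in the variables $(\tau,z)$ gives

$$|S|^2/4\le\mathbf E|S'|\cdot\mathbf E\int_Sq^2\le\mathbf E|S'|\cdot|S|\,e^{N\alpha^2/2}.$$

So some choice of the phases $\tau_i$ has the required property. ∎

We can now answer one whole stage. Let $S(P)$ be the set of points of $D$ that are free for $P$.

**Lemma 6.** *Let $N^{-1/2}\le\zeta\le10^{-4}$, and suppose that*

$$|S(P)|\ge4n\Omega\,e^{-N\zeta^2/2}.\tag{4.3}$$

*For every set $X$ of at most $n$ points there is a family $P'$ that has properties (i), (ii) of Lemma 4 and satisfies (4.3) with $10^4\zeta$ in place of $\zeta$.*

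**Proof.** Construct $b_x$ and $r_x$ as in Sect. 3. Fix $x\in X$ and omit the index. We claim that every $z\in S(P)$ outside a certain ball of radius $\sqrt{1-\zeta^2}$ satisfies

$$\|b-z\|^2\ge1-3\zeta r/\eta=1-75\zeta r.\tag{4.4}$$

If $r=\eta\zeta$, take the ball centered at $b$. Otherwise, by (3.4), some old center $y'$ satisfies $b-y'=tv$ with $\|v\|=1$ and $0\le t\le r/\eta\le\zeta$. Take the ball centered at $b+\zeta v$. Only points with $\|z-b\|\le1$ need checking. For such a point outside the ball,

$$1-\zeta^2<\|z-b-\zeta v\|^2\le1-2\zeta\langle z-b,v\rangle+\zeta^2,$$

so $\langle z-b,v\rangle<\zeta$. Since $z$ is free,

$$1\le\|z-y'\|^2\le\|z-b\|^2+2t\zeta+t^2\le\|z-b\|^2+3\zeta r/\eta.$$

This proves the claim.

Remove these balls, one for each $x\in X$, from $S(P)$, and call the remaining set $S$. The balls have total volume at most $n\Omega e^{-N\zeta^2/2}$, so $|S|\ge\frac34|S(P)|$. Lemma 5 applies to $S$ and the points $b_x$, and gives vectors $u_b$ and a set $S'$. Put $y_x=b_x+\eta r_xu_{b_x}$ and define $P'$ by Lemma 4.

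Let $z\in S'$ and let $(y,r)$ be a new cap. Put $\beta=2\eta r/\zeta\in(0,1)$. Combining (4.4) and (4.2) with weights $1-\beta$ and $\beta$, we obtain

$$\|y-z\|^2\ge\|b-z\|^2+\beta\zeta\langle u_b,b-z\rangle\ge1-75\zeta r+\beta A\zeta^2=1+5\zeta r\ge1+4r^2.$$

Thus $S'\subset S(P')$. Finally, $3/16>e^{-2}\ge e^{-2N\zeta^2}$, so

$$|S(P')|\ge\tfrac3{16}e^{-N\alpha^2/2}|S(P)|\ge4n\Omega\exp\left(-\tfrac12N\zeta^2(5+25A^2)\right).$$

It remains to note that $5+25A^2<10^8$. ∎

## 5. THE MULTIDIMENSIONAL ALGORITHMS

Both algorithms use a radius $\rho>0$ and two finite sets. The set $Y\subset D$ consists of the centers of $M(\rho)$ balls of radius $\rho$ covering $D$. To form the set $\Gamma$, divide each edge of $D$ into the least number of equal parts of length at most $\rho/\sqrt N$. Keep those nodes of the product grid that lie within $3\rho$ of the boundary of $D$. For fixed $D$, the set $\Gamma$ has $O(\rho^{1-N})=o(M(\rho))$ points.

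The trials at $\Gamma$ are made in the first stage. One run starts from each $y\in Y$, and all runs proceed simultaneously. A run stops if its next trial point lies outside $D$.

**Algorithm 1** (given $L$; $k$ stages).

**Step 1.** Make each $v\in\Gamma$ a candidate with characteristic $f(v)$. In each run set $x=y$, and perform Steps 2 and 3 $k$ times.

**Step 2.** Execute a trial at $x$, and put $g=\nabla f(x)$. If $x-g/L\in D$, make this point a candidate with characteristic $R(x)$.

**Step 3.** Replace $x$ by $x-3g/L$.

**Step 4.** Return a candidate with the least characteristic.

The second algorithm follows the idea of local tuning in [1]. Each run keeps its own estimate $\mu$ of the Lipschitz constant and checks it by Armijo's test [22].

**Algorithm 2** (local tuning; $2K$ stages).

**Step 1.** In each run set $x=y$ and $\mu=0$, and perform Steps 2 and 3 $K$ times.

**Step 2.** Execute a trial at $x$, and put $g=\nabla f(x)$. If $g=0$, stop the run. Otherwise replace $\mu$ by $\max\{\mu,\|g\|/\rho\}$.

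**Step 3.** Execute a trial at $v=x-g/\mu$. If $f(v)\le f(x)-\|g\|^2/(2\mu)$, replace $x$ by $x-2g/\mu$. Otherwise double $\mu$.

**Step 4.** Return a trial point with the least value of $f$, among all runs and $\Gamma$.

**Remark 1.** The step $3/L$ may increase $f$. Its purpose is to approach every minimizer that could still be hidden near $y$. Shrinking a ball known to contain the minimizer is also the principle of geometric descent for strongly convex functions [23].

## 6. THE NUMBERS OF TRIALS AND STAGES

**Theorem 1.** *(a) For $f\in F_L$, Algorithm 1 gives*

$$f(\hat x)-f^*\le\frac{L\rho^2}{4(1-4^{-k})}.\tag{6.1}$$

*(b) Let $f$ be differentiable on $D$, let $z$ be a global minimizer, and let $L_*>0$ be a Lipschitz constant of $\nabla f$ on $D\cap B(z,2\rho)$. Algorithm 2 gives*

$$f(\hat x)-f^*\le\tfrac14L_*\rho^2\left(1+2^{(3-K)/2}\right).\tag{6.2}$$

**Proof.** In case (a), fix a global minimizer $z$ and put $L_*=L$.

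Suppose first that $B(z,2\rho)\not\subset D$. A grid node $v$ nearest to $z$ satisfies $\|v-z\|\le\rho/2$ and belongs to $\Gamma$. If $z_i$ is an endpoint of its edge, then $v_i=z_i$. Otherwise $\partial f(z)/\partial x_i=0$. Thus $\langle\nabla f(z),v-z\rangle=0$, and (2.1) gives $f(v)\le f^*+L_*\rho^2/8$. Both estimates follow.

From now on $B(z,2\rho)\subset D$, so $\nabla f(z)=0$. Consider a run with $\|y-z\|\le\rho$. Let $m$ be the least characteristic in case (a), and the least value found in case (b). Then $f(\hat x)\le m$. Put

$$\Delta=4(m-f^*)/L_*,\qquad d(x)=\Delta-\|x-z\|^2.$$

We may assume that $\Delta>\rho^2$, since otherwise both estimates hold.

(a) If $\|x-z\|\le\rho$, then $\|g\|\le L\rho$. So $x-g/L$ is a candidate and $R(x)\ge m$. Inequality (2.3) gives $d(x-3g/L)\ge4d(x)>0$. By induction the run stays in $B(z,\rho)$, and after $k$ steps $\Delta\ge4^k(\Delta-\rho^2)$. This is (6.1).

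(b) Write $\Delta=(1+\sigma)\rho^2$. We have $0<\sigma\le1$, because $m\le f(y)\le f^*+L_*\rho^2/2$. At a trial point $x\in B(z,\rho)$, Lemma 1 gives

$$2\langle g,x-z\rangle\ge L_*d(x)+4(f(x)-m).\tag{6.3}$$

Hence $L_*\sigma\rho/2\le\|g\|\le L_*\rho$, and the run does not stop in Step 2. Moreover, $\|v-x\|\le\rho$, so $v\in B(z,2\rho)$. By (2.1), the test in Step 3 succeeds whenever $\mu\ge L_*$. Therefore, as long as $x$ stays in $B(z,\rho)$, we have $L_*\sigma/2\le\mu\le2L_*$ from the first execution of Step 2 onward.

When the test succeeds, $f(x)-m\ge\|g\|^2/(2\mu)$, and (6.3) yields

$$d(x-2g/\mu)=d(x)+\frac4\mu\langle g,x-z\rangle-\frac4{\mu^2}\|g\|^2\ge\left(1+\frac{2L_*}\mu\right)d(x)\ge2d(x).$$

So $x$ does stay in $B(z,\rho)$, and each execution of Step 3 at least doubles the product $\mu\,d(x)$. This product starts at no less than $L_*\sigma^2\rho^2/2$ and never exceeds $2L_*\Delta\le4L_*\rho^2$. Thus $2^K\sigma^2\le8$, which is (6.2). ∎

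To state the main theorem, put

$$W=\frac{|D|}{\omega_N}\left(\frac L{4\varepsilon}\right)^{N/2}.$$

**Theorem 2.** *For all $N,k\ge1$ and every $\varepsilon>0$,*

$$n_k\ge\frac W{9\sqrt N}\exp\left(\tfrac12N\,10^{-8(k+1)}\right).\tag{6.4}$$

*For fixed $N$, $D$, $L$ and $k$, as $\varepsilon\to0$,*

$$(1-o(1))\,\vartheta_NW\le n_\infty\le n_k\le(1+o(1))\,k\,(1-4^{-k})^{-N/2}\vartheta_NW,\tag{6.5}$$

$$n_1=(1+o(1))\,(4/3)^{N/2}\vartheta_NW.\tag{6.6}$$

**Proof.** The lower bounds in (6.5) and (6.6) follow from Lemma 2 and (1.4). The upper bounds follow from Theorem 1(a) with $\rho^2=4(1-4^{-k})\varepsilon/L$, since Algorithm 1 makes at most $(k+o(1))M(\rho)$ trials.

To prove (6.4), rescale so that $L=1$ and $\varepsilon=1/4$. This preserves $n_k$ and $W$, and now $W=|D|/\omega_N$. Put

$$\zeta_j=10^{-4(k+2-j)},\qquad1\le j\le k+1.$$

If $N\zeta_1^2<1$, the right side of (6.4) is less than $W/2$. Then (6.4) holds, because Lemma 2 gives $n_k\ge\max\{1,W-1\}\ge W/2$.

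Let $N\zeta_1^2\ge1$. Consider a $k$-stage method with at most $n$ trials, where $n\ge1$ is smaller than the right side of (6.4). By (4.1),

$$|D|\ge4n\Omega\,e^{-N\zeta_1^2/2}.$$

Thus the empty family $P_0$ satisfies (4.3) with $\zeta_1$.

At stage $j=1,\dots,k$, apply Lemma 6 to $P_{j-1}$, $\zeta_j$ and the batch chosen by the method. Call the resulting family $P_j$, and report the values and gradients of $f_{P_j}$. When the method returns $\hat x$, apply Lemma 6 once more, with $\zeta_{k+1}=10^{-4}$ and $X=\{\hat x\}$. Let $f$ be the restriction of $f_{P_{k+1}}$ to $D$.

By Lemma 3, $f\in F_1$. By properties (i) and (ii) of Lemma 4, all reported results are those of $f$. The method therefore returns $\hat x$ when run on $f$. The final family holds $\hat x$, so $f(\hat x)>0$ by (3.2). Its free set in $D$ has positive volume, so $f^*\le-1/4$ by (3.3). The error exceeds $\varepsilon$, which proves (6.4). ∎

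**Corollary.** *Let $\ell=\lceil\log_4(N+1)\rceil$.*

*(a) For fixed $N$, $D$, $L$, $k$ and all sufficiently small $\varepsilon$, inequalities (1.3) hold, and*

$$\frac{(4/3)^{N/2}}{2\ell}\le\frac{n_1}{n_\infty}\le2\,(4/3)^{N/2}.$$

*(b) Fix $C\ge1$. As $N\to\infty$, the least $k$ with $\limsup_{\varepsilon\to0}n_k/n_\infty\le N^C$ lies between $(\frac18-o(1))\log_{10}N$ and $\ell$.*

*(c) Let $K=\lceil2\log_2N\rceil+3$. For every $L$, Algorithm 2 has error at most $\varepsilon=(1+1/N)L\rho^2/4$ on $F_L$. For sufficiently small $\rho$ it makes at most $4Kn_\infty(\varepsilon)$ trials.*

**Proof.** Since $(1-4^{-\ell})^{-N/2}\le(1+1/N)^{N/2}<\sqrt e$, formula (6.5) gives

$$(1-o(1))\,\vartheta_NW\le n_\infty\le n_\ell\le(\sqrt e+o(1))\,\ell\,\vartheta_NW.\tag{6.7}$$

The estimates for $n_1$ follow from (6.6) and (6.7). The lower bound in (1.3) follows from (6.4) and (6.7), because $\ell\,\vartheta_N\sqrt N=O(N^2)$. For $k\le\ell$, the upper bound follows from (6.5) and $(1-4^{-k})^{-N/2}\le\exp(N4^{-k})$. For $k>\ell$, it follows from $n_k\le n_\ell\le2\ell n_\infty$.

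The last inequality also gives the upper bound in (b). If the left side of (1.3) is at most $N^C$, then $N\,10^{-8(k+1)}=O(\log N)$, which gives the lower bound.

Part (c) follows from (6.2), (1.4) and (6.7). Indeed, Algorithm 2 makes at most $(2K+o(1))M(\rho)\le(2\sqrt e\,K+o(1))\vartheta_NW$ trials. ∎

**Remark 2.** Lemma 4 preserves $f$ in a neighborhood of every earlier trial point. So (6.4) remains true if a trial also reports all higher derivatives that exist at the point.

**Remark 3.** The constant $10^{-8}$ has not been optimized, and for $k\ge2$ the loss established here is significant only in very large dimension. The loss of passive methods, about $1.155^N$, involves no such small constant. Only trials are counted, not the work of constructing $Y$. Algorithm 2 achieves (6.2) without knowing $L_*$, but a bound on $L_*$ is needed to turn (6.2) into a numerical error estimate.

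## 7. CONCLUSION

For deterministic methods on the class (1.2), compared in the worst case as $\varepsilon\to0$, we have shown the following:

(i) Sukharev's equivalence of passive and sequential search does not extend to Lipschitzian gradients. The optimal passive method loses the factor $(4/3)^{N/2}$, up to a logarithmic factor.

(ii) Every fixed number of stages still loses a factor exponential in $N$. To reduce the loss to a polynomial one, $\Theta(\log N)$ stages are necessary and sufficient.

(iii) Local tuning comes within a factor $O(\log N)$ of the sequential optimum in $O(\log N)$ stages. Its error bound involves only the Lipschitz constant near one global minimizer.

The exact exponential rates for $k\ge2$ remain open, as does the number of stages needed by randomized methods.

## REFERENCES

1. Ya. D. Sergeyev, Multidimensional global optimization using the first derivatives, *Comput. Math. Math. Phys.* 39 (1999), 711–720.
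2. L. Breiman, A. Cutler, A deterministic algorithm for global optimization, *Math. Program.* 58 (1993), 179–199.
3. Ya. D. Sergeyev, D. E. Kvasov, A deterministic global optimization using smooth diagonal auxiliary functions, *Commun. Nonlinear Sci. Numer. Simul.* 21 (2015), 99–111.
4. A. G. Sukharev, Optimal strategies of the search for an extremum, *USSR Comput. Math. Math. Phys.* 11:4 (1971), 119–137.
5. G. W. Wasilkowski, Some nonlinear problems are as easy as the approximation problem, *Comput. Math. Appl.* 10 (1984), 351–363.
6. E. Novak, *Deterministic and Stochastic Error Bounds in Numerical Analysis*, Lecture Notes in Math. 1349, Springer, 1988.
7. D. Krieg, E. Novak, M. Ullrich, On the power of adaption and randomization, arXiv:2406.07108.
8. D. Krieg, Randomized versus deterministic optimization for convex and symmetric input classes, arXiv:2611.37642.
9. A. S. Nemirovsky, D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
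10. A. P. Vinod, A. Israel, U. Topcu, Constrained, global optimization of functions with Lipschitz continuous gradients, arXiv:2011.08997.
11. A. Nemirovski, On parallel complexity of nonsmooth convex optimization, *J. Complexity* 10 (1994), 451–463.
12. S. Brânzei, J. Li, The query complexity of local search and Brouwer in rounds, arXiv:2101.00061.
13. H. Zhou, A. Han, A. Takeda, M. Sugiyama, The adaptive complexity of finding a stationary point, arXiv:2505.09045.
14. T. Loginov, D. Dvinskikh, N. Tupitsa, O. Osmanov, Yu. Dorn, A. Gasnikov, Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions, arXiv:2610.05517.
15. A. N. Kolmogorov, V. M. Tikhomirov, ε-entropy and ε-capacity of sets in function spaces, *Uspekhi Mat. Nauk* 14:2 (1959), 3–86.
16. C. A. Rogers, A note on coverings, *Mathematika* 4 (1957), 1–6.
17. J. C. Wells, Differentiable functions on Banach spaces with Lipschitz derivatives, *J. Differential Geom.* 8 (1973), 135–152.
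18. E. Le Gruyer, Minimal Lipschitz extensions to differentiable functions defined on a Hilbert space, *Geom. Funct. Anal.* 19 (2009), 1101–1118.
19. J.-M. Lasry, P.-L. Lions, A remark on regularization in Hilbert spaces, *Israel J. Math.* 55 (1986), 257–266.
20. C. Guzmán, A. Nemirovski, On lower complexity bounds for large-scale smooth convex optimization, *J. Complexity* 31 (2015), 1–14.
21. H. H. Bauschke, P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.
22. L. Armijo, Minimization of functions having Lipschitz continuous first partial derivatives, *Pacific J. Math.* 16 (1966), 1–3.
23. S. Bubeck, Y. T. Lee, M. Singh, A geometric alternative to Nesterov's accelerated gradient descent, arXiv:1506.08187.
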